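# A SHORT CONVERGENCE PROOF FOR A CONICAL ALGORITHM WITH MULTIPLE REVERSE CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai, Shi and Yamamoto gave a conical branch-and-bound algorithm that minimizes a linear function over a compact convex set from which finitely many open convex sets with a common point are removed. They showed that, if the subdivision is exhaustive and a feasible point has been found, every cluster point of the selected relaxation solutions is optimal. We give a short proof of this theorem. It needs no bound on subgradients, no limit of cutting planes and no limit of the points where the cones cross the boundaries of the removed sets. It also dispenses with their interior point assumption, their assumption that the reverse convex constraints are essential, and the requirement that a feasible point be found.

## 1 Introduction

The subject of this note is the problem

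$$(1.1)\qquad \left|\begin{array}{ll}\min & \varphi(x,y)=c^\top x+d^\top y\\ \text{s.t.} & x\in X,\ y\in Y,\\ & f(x,y)\le 0,\\ & y\notin G_h,\quad h=1,\dots,m_2.\end{array}\right.$$

Here $X\subset R^{n_1}$ and $Y\subset R^{n_2}$ are polytopes, $f:R^{n_1+n_2}\to R$ is convex, and each $G_h\subseteq R^{n_2}$ is open and convex. We write $w=(x,y)$ and denote the feasible set by $W$. Our standing assumption is

(A) a point $y^0$ common to $G_1,\dots,G_{m_2}$ is given.

Dai, Shi and Yamamoto [2] designed an algorithm for (1.1) and applied it to the out-of-roundness problem. It extends a method of Horst and Thoai [4] for one reverse convex constraint. Its ingredients are the cones and concavity cuts of Tuy [11] and the cutting planes of Cheney and Goldstein [1] and Kelley [7]. Related algorithms appear in [3, 5, 9], and the general theory in [6]. The main result of [2], Theorem 3.7, states that under exhaustive subdivision, and with a finite upper bound, all cluster points of the selected relaxation solutions are optimal. Nearly all the work lies in showing that a cluster point $w^*$ is feasible.

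For the convex constraint, [2] uses four lemmas and a theorem to bound the subgradients, establish equicontinuity and pass to a uniform limit of cuts. The classical argument for Kelley's method (see [6, 7]) is shorter, but it too rests on a uniform bound for the subgradients. We instead evaluate each cut at the mirror image of $w^*$ in the current iterate. This gives one inequality, and continuity of $f$ at $w^*$ finishes the step. Testing a subgradient inequality at a displaced point is a familiar way to bound subgradients, as in [2, Lemma 3.2]. With this choice of point the bound becomes unnecessary.

For the reverse convex constraints, [2] takes the customary route of following the points where the edges of the cones leave $G_h$. It extracts limits of the step lengths and of the multipliers, and treats truncated edges separately. We instead place the iterate in a simplex whose vertices are equidistant from $y^0$. One vertex lies outside the truncated set $G_h$, and the simplex shrinks to a point.

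The result, Theorem 3.4 below, contains Theorem 3.7 of [2]. Of the assumptions (A1)–(A3) made there we keep only (A2), which is (A), and the upper bound may stay infinite. Beyond elementary compactness, the only facts we quote are that a finite convex function on a Euclidean space is continuous and has a subgradient at every point [10, Corollary 10.1.1 and Theorem 23.4]. The latter serves only to define the algorithm.

Section 2 sets up the cones, bounds and cuts. Section 3 states the algorithm and proves the theorem.

## 2 Branching and bounding operations

The constructions of this section are those of [2]. We translate the $y$-space so that $y^0=0$, which shifts all objective values and bounds by the same constant.

### 2.1 Conical partition

By a *cone* we mean a set
$$C=\Big\{\sum_{i=1}^{n_2}\mu^iz^i \;\Big|\; \mu^1,\dots,\mu^{n_2}\ge0\Big\},$$
whose *generators* $z^1,\dots,z^{n_2}$ are linearly independent unit vectors of $R^{n_2}$. A *conical partition* of a set expresses it as a finite union of cones with disjoint interiors.

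The algorithm starts from a conical partition of $R^{n_2}$. It repeatedly replaces one cone by the members of a conical partition of it, called its *children*. A *branch* is an infinite sequence of cones, each a child of the preceding one. The subdivision is *exhaustive* if along every branch all $n_2$ generators converge to one and the same unit vector. As in the proof of [2, Theorem 3.7], the cones of such a sequence need not be subdivided in consecutive iterations.

### 2.2 Lower bounds

Fix $\Theta>0$ such that $\|y\|<\Theta$ for all $y\in Y$. The choice in [2] is twice the largest distance from $y^0$ to a point of $Y$. Put
$$\tilde G_h=\{y\in G_h\mid \|y\|<\Theta\}.$$
This set is open and convex, contains $0$, and has the same intersection with $Y$ as $G_h$. For a cone $C$ with generators $z^i$, let
$$\theta^{ih}=\min\{\Theta,\ \sup\{\theta\mid\theta z^i\in G_h\}\}>0.$$
Thus, for $t\ge0$,

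$$(2.1)\qquad tz^i\in\tilde G_h\iff t<\theta^{ih}.$$

For a polytope $P\subseteq X\times Y$, let $L(P,C)$ be the value of the linear program

$$(2.2)\qquad \left|\begin{array}{ll}\min & \varphi(x,y)\\ \text{s.t.} & (x,y)\in P,\quad y=\sum_i\mu^iz^i,\quad \mu\ge0,\\ & \sum_i\mu^i/\theta^{ih}\ge1,\quad h=1,\dots,m_2,\end{array}\right.$$

with $L(P,C)=+\infty$ if it is infeasible. The substitution $\lambda^{ih}=\mu^i/\theta^{ih}$ turns (2.2) into program (2.5) of [2].

**Lemma 2.1** *Fix $h$, let $y=\sum_i\mu^iz^i$ with $\mu\ge0$, and put $s=\sum_i\mu^i/\theta^{ih}$ and $t=\sum_i\mu^i$.*

*(i) If $s<1$, then $y\in\tilde G_h$.*

*(ii) If $s\ge1$, then $tz^i\notin\tilde G_h$ for some $i$.*

*Proof.* (i) If $s=0$, then $y=0\in\tilde G_h$. Otherwise $y$ is the convex combination, with weights $\mu^i/(s\theta^{ih})$, of the points $s\theta^{ih}z^i$. These lie in $\tilde G_h$ by (2.1).

(ii) Choose $i$ with the smallest $\theta^{ih}$. Then $1\le s\le t/\theta^{ih}$, and (2.1) applies. □

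Part (i) is the usual validity of Tuy's cut. It gives

$$(2.3)\qquad L(P,C)\le\varphi(w)\quad\text{whenever } w=(x,y)\in W\cap P \text{ and } y\in C.$$

### 2.3 Polyhedral outer approximation

At an iterate $\bar w_k$ with $f(\bar w_k)>0$, the algorithm takes any subgradient $S_k$ of $f$ and forms the affine function
$$l_k(w)=f(\bar w_k)+S_k^\top(w-\bar w_k).$$
It satisfies

$$(2.4)\qquad l_k(\bar w_k)=f(\bar w_k),\qquad l_k\le f.$$

In particular, the cut $l_k\le0$ removes no point of $W$.

## 3 Algorithm

We now state the algorithm of [2], leaving the choice of trial points in Step 2 free. In [2] they are the solutions of the linear programs and certain points derived from them by line searches.

**Algorithm**

Choose a polytope $P_1$ with $W\subseteq P_1\subseteq X\times Y$ and a conical partition $\mathcal M_1$ of $R^{n_2}$. For $k=1,2,\dots$ do the following.

1. Compute $L(P_k,C)$ for every $C\in\mathcal M_k$.
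2. Test finitely many trial points for membership in $W$. Let $\gamma_k$ be the least value of $\varphi$ at the feasible points found so far, or $+\infty$ if there are none.
3. Discard the cones with $L(P_k,C)\ge\gamma_k$. If no cone remains, stop.
4. Select a remaining cone $C_k$ with the least bound. Let $\bar w_k=(\bar x_k,\bar y_k)$ be an optimal solution of (2.2) for $P_k$ and $C_k$.
5. Obtain $P_{k+1}$ from $P_k$ by imposing $\varphi\le\gamma_k$ and, if $f(\bar w_k)>0$, also $l_k\le0$.
6. Let $\mathcal M_{k+1}$ consist of the remaining cones, with $C_k$ replaced by its children.

### 3.1 Proof of validity

We begin with the standard invariant of branch-and-bound methods.

**Lemma 3.1** *At every iteration $k$ and for every $w\in W$,*

$$(3.1)\qquad \min\Big\{\gamma_k,\ \min_{C\in\mathcal M_k}L(P_k,C)\Big\}\le\varphi(w).$$

*Proof.* Let $w=(x,y)$. We may suppose that $\varphi(w)<\gamma_k$, and hence $\varphi(w)<\gamma_j$ for all $j\le k$. Then $w$ satisfies all cuts made so far, so $w\in P_j$ for $j\le k$. By (2.3), no cone containing $y$ has been discarded. Since $\mathcal M_1$ covers $R^{n_2}$ and children cover their parent, some $C\in\mathcal M_k$ contains $y$. Apply (2.3) to this cone. □

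The left side of (3.1) equals $\gamma_k$ if the algorithm stops at iteration $k$, and $\varphi(\bar w_k)$ otherwise. The first case settles finite runs.

**Corollary 3.2** *Suppose the algorithm stops at iteration $k$. If $\gamma_k=+\infty$, then $W=\emptyset$. Otherwise the best feasible point found is optimal.* □

For infinite runs, let $z_k^1,\dots,z_k^{n_2}$ be the generators of $C_k$. The next lemma is proved by König's pigeonhole argument [8].

**Lemma 3.3** *If the subdivision is exhaustive, every infinite set $N$ of iterations has an infinite subset along which $z_k^1,\dots,z_k^{n_2}$ converge to a common unit vector.*

*Proof.* The cones form a forest with finitely many roots, in which each node has finitely many children and is selected at most once. Some root therefore has infinitely many of the nodes $C_k$, $k\in N$, as descendants. So does one of its children, and so on. This yields a branch $K_1,K_2,\dots$ and indices $k_1<k_2<\cdots$ in $N$ with $C_{k_q}\subseteq K_q$.

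The generators of $K_q$ tend to a unit vector $\bar z$, and hence so do any convex combinations $b_q$ of them. Each generator of $C_{k_q}$ has the form $b_q/\|b_q\|$, so it tends to $\bar z$ as well. □

**Theorem 3.4** *Assume (A). If the algorithm does not stop and the subdivision is exhaustive, then every cluster point of $\{\bar w_k\}$ is an optimal solution of (1.1).*

*Proof.* Let $w^*=(x^*,y^*)$ be a cluster point. By Lemma 3.3, there is a subsequence along which $\bar w_k\to w^*$ and $z_k^i\to\bar z$ for all $i$, where $\|\bar z\|=1$. All limits below are taken along it. The sets $P_k$ are closed and decreasing, and $\bar w_k\in P_k$. Hence $w^*$ lies in every $P_k$, and in particular in $X\times Y$.

*The convex constraint.* Suppose $f(w^*)>0$. For large $k$ in the subsequence we have $f(\bar w_k)>0$, so the cut $l_k\le0$ is imposed, and $w^*\in P_{k+1}$ gives $l_k(w^*)\le0$. As $l_k$ is affine, (2.4) yields

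$$(3.2)\qquad 2f(\bar w_k)=l_k(w^*)+l_k(2\bar w_k-w^*)\le f(2\bar w_k-w^*).$$

In the limit $2f(w^*)\le f(w^*)$, a contradiction.

*The reverse convex constraints.* Write $\bar y_k=\sum_i\mu_k^iz_k^i$ as in (2.2), and put $t_k=\sum_i\mu_k^i>0$. The point $a_k=\bar y_k/t_k$ is a convex combination of the $z_k^i$, so $a_k\to\bar z$. Hence $t_k=\|\bar y_k\|/\|a_k\|\to\|y^*\|$, and

$$(3.3)\qquad t_kz_k^i=\bar y_k+t_k(z_k^i-a_k)\to y^*\qquad\text{for all } i.$$

Fix $h$. By Lemma 2.1(ii), for each $k$ one of the $n_2$ points $t_kz_k^i$ lies outside the open set $\tilde G_h$. Therefore $y^*\notin\tilde G_h$. Since $y^*\in Y$, this means $y^*\notin G_h$.

*Optimality.* We have shown that $w^*\in W$. For every $w\in W$, Lemma 3.1 gives $\varphi(\bar w_k)\le\varphi(w)$, and so $\varphi(w^*)\le\varphi(w)$. □

**Remark 3.5** The proof in [2] assumes that the given cluster point is approached along a nested sequence of selected cones. A pigeonhole argument alone does not supply one, since an infinite set of nodes in a tree may have no two comparable members. Lemma 3.3 avoids this assumption: only the enclosing cones $K_q$ are nested.

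## 4 Conclusions

The feasibility part of the convergence theorem of Dai, Shi and Yamamoto reduces to the reflection inequality (3.2) and the shrinking simplex (3.3). Neither uses an interior point or a known feasible point. Since $X\times Y$ is compact, every infinite run has a cluster point. Under (A) and exhaustive subdivision it follows that the algorithm stops on every infeasible instance, and that in every infinite run the lower bounds $\varphi(\bar w_k)$ converge to the optimal value.
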